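# Sharp Exponents for Neural Network Approximation of the Kinetic Fokker-Planck Equation in an Interval with Absorbing Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang, Jang, Jo and Lee showed that neural networks can drive a residual loss for the kinetic Fokker-Planck equation to zero when the solution is smooth up to the boundary. We determine the best possible exponents in an interval with absorbing walls, where no nontrivial nonnegative solution is that smooth. For one hidden layer of $n$ tanh neurons with outer weights at most $n^A$, $A\ge1$, the optimal $L^2$ error is $n^{-5/2+o(1)}$. Among networks within a fixed small $L^2$ distance of the solution, the optimal loss is $n^{-2+o(1)}$. It improves to $n^{-3+o(1)}$ when a second output is used to reduce the order of the equation. If both the activation and the weights are unrestricted, all three exponents double. For networks $u$ of any depth and width with $|\partial_xu|\le M$, the three optimal orders are $M^{-1}$, $M^{-4/5}$ and $M^{-6/5}$. The lower bounds hold for every nonzero nonnegative initial datum in $L^1\cap L^\infty$. The matching upper bounds hold for smooth compactly supported data.

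## 1. Introduction

### 1.1. Motivation

Hwang, Jang, Jo and Lee [6] compute solutions of the kinetic Fokker-Planck equation by minimizing a residual loss over neural networks. Their Theorem 3.4 says that one hidden layer can make the loss arbitrarily small, provided that the solution is $C^1$ in $(t,x)$ and $C^2$ in $v$ up to the boundary. Their Theorem 3.6 bounds the error in terms of the loss. Neither theorem gives a rate in the size of the network.

There are in fact two losses in [6]. The proofs use the residual of the second-order equation. The computations use a second output in place of $\partial_vf$, in order to save computing time. We ask how small the error and each loss can be for a network of given size. The answer shows that the second output also changes the optimal exponent of the loss.

### 1.2. A brief account of earlier results

#### 1.2.1. The equation near a wall

Hwang, Jang and Velázquez [7] proved Hölder continuity of absorbed solutions up to the grazing set. The model singularity is an explicit stationary solution, homogeneous of degree $1/2$, known from the study of integrated Brownian motion [4]. General boundary estimates are due to Silvestre [19], Zhu [20, 21], and Ros-Oton and Weidner [17]. Kim and Weidner proved sharp $C^{1/2}$ regularity for weak solutions [8] and a Hopf lemma [9]. We use this description of the singularity and claim no novelty for it.

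#### 1.2.2. Ridge functions and neural networks

Sharp rates for one hidden layer are mostly known in the worst case over a function class [3, 11, 18]. Such results give no lower bound for a prescribed solution. The closest work on individual functions is that of Oskolkov [15] in the disc. For radial functions, ridge sums do no better in order than polynomials. For harmonic functions, coalescing directions give an almost quadratic gain. A similar gain appears below. Networks of growing depth approximate point singularities at exponential rates [13].

#### 1.2.3. Residual losses

Rates for residual losses are usually derived from the smoothness of the solution, as in [2]. For the BGK model, a small loss need not imply a small error [10]. We know of no earlier determination of the optimal exponents for a kinetic boundary value problem.

### 1.3. The equation and the boundary condition

Fix $\sigma>0$, $\beta\ge0$ and $T>0$. We consider
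$$\mathcal Lf:=\partial_tf+v\partial_xf-\partial_v(\sigma\partial_vf+\beta vf)=0,\qquad f|_{t=0}=f_0,$$
for $x\in(-1,1)$ and $v\in\mathbb R$. The walls are absorbing: $f(t,-1,v)=0$ for $v>0$, and $f(t,1,v)=0$ for $v<0$. We call this *zero inflow*. Throughout,
$$0\le f_0\in L^1\cap L^\infty,\qquad f_0\not\equiv0. \tag{1.1}$$
There is a unique weak solution, which is nonnegative and bounded on bounded time intervals [1, 7, 20]. Weak solutions and their $v$-derivatives are understood to be locally square integrable up to the walls.

We write
$$Q=[0,T]\times[-1,1]\times[-10,10],\qquad y=x+1,\qquad \rho=(1-|x|)^{1/3}+|v|.$$
The grazing set is $\{\rho=0\}$, and $\gamma_-$ is the incoming part of the walls of $Q$.

### 1.4. Main results, difficulties, and strategy

Each class of networks resolves the grazing set down to a scale $\rho\approx r$ and no further. Theorems 3.2 and 4.1 give the following optimal orders.

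| Class | $r$ | $L^2$ error | Second-order loss | Reduced-order loss |
|---|---|---|---|---|
| Any depth, $\lvert\partial_xu\rvert\le M$ | $M^{-2/5}$ | $M^{-1}$ | $M^{-4/5}$ | $M^{-6/5}$ |
| One hidden layer, $n$ tanh neurons, outer weights $\le n^A$, $A\ge1$ | $n^{-1}$ | $n^{-5/2}$ | $n^{-2}$ | $n^{-3}$ |
| One hidden layer, $n$ neurons, best activation, any weights | $n^{-2}$ | $n^{-5}$ | $n^{-4}$ | $n^{-6}$ |

The first row is sharp up to constants, and the others up to factors $n^{o(1)}$. The upper bounds need $f_0\in C_c^\infty$. The lower bounds for the losses concern networks within a fixed distance $\varepsilon_0$ of $f$.

The first difficulty is that neurons with large weights can cancel one another, so a lower bound cannot rest on their smoothness. We construct a compactly supported filter that annihilates $n$ given ridge directions. It is an $L^2$ contraction and stays on one side of the wall. Its radius is of order $n^2$, and drops almost to $n$ when approximate annihilation suffices.

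The second difficulty is to separate the two losses. The energy estimate gives the lower bound $r^3$ for both. The bound $r^2$ for the second-order loss needs an unweighted estimate of the outgoing trace. Conversely, the reduced loss attains $r^3$ because the singularity can be smoothed without violating local conservation of mass.

### 1.5. Outline of the paper

Section 2 defines the networks and the losses. Section 3 proves the lower bounds, and Section 4 constructs networks that attain them. Section 5 records what remains open.

## 2. Methodology: networks and losses

### 2.1. The architectures

We use three classes of functions on $Q$.

- $\mathcal S_M$, for $M\ge1$, consists of all $u\in C^2(Q)$ with $|\partial_xu|\le M$. It contains every tanh network for which the product of the operator norms of the weight matrices is at most $M$.
- $\mathcal R_n$ consists of the ridge sums $u=\sum_{j=1}^ng_j(a_j\cdot(t,x,v))$ with $a_j\in\mathbb R^3$ and $g_j\in C^2(\mathbb R)$. It contains every network with one hidden layer of $n$ neurons and a $C^2$ activation. An output bias counts as a neuron.
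- $\mathcal B_{n,A}\subset\mathcal R_n$ is defined by $\sup_{\mathbb R}|g_j|\le n^A$. It contains the tanh networks with outer weights at most $n^A$ and arbitrary inner weights.

### 2.2. Loss functions

For $u\in C^2(Q)$ and $h\in C^1(Q)$, the reduced-order loss of [6] is
$$\begin{aligned}Loss_1(u,h)={}&\|\partial_tu+v\partial_xu-\sigma\partial_vh-\beta\partial_v(vu)\|_{L^2(Q)}^2+\|h-\partial_vu\|_{L^2(Q)}^2\\&+\|u(0)-f_0\|^2_{L^2([-1,1]\times[-10,10])}+\|u\|^2_{L^2(\gamma_-,\,dt\,dv)}.\end{aligned}$$
The second-order loss is $Loss_2(u)=Loss_1(u,\partial_vu)$.

Unlabelled norms are $L^2$ norms. Constants never depend on $n$, $M$, $r$ or the network. We fix $\chi\in C_c^\infty((-1,1)^2)$ with $\chi=1$ on $[-\frac12,\frac12]^2$, and put $\chi_\lambda=\chi(y/\lambda^3,v/\lambda)$. Finally, $\mathbb H=\{z=(y,v):y\ge0\}$.

## 3. Theoretical discussions: the lower bounds

We first recall the regularity theory. The sources work in kinetic cylinders and apply to the equation satisfied by $e^{-\beta t}F$. The following form is obtained by covering.

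**Theorem 3.1.** *Let $F$ be a weak solution of $\mathcal LF=0$ with zero inflow in a bounded, relatively open set $O\subset\mathbb R\times[-1,1]\times\mathbb R$. Let $O'\subset O$ be compact.*

1. *([19] and [8, Theorem 6.2].) $F$ is continuous, and $|F|\le C\|F\|_{L^2(O)}\,\rho^{1/2}$ on $O'$.*
2. *([17, Proposition 4.5] and [21, Theorem 1.3].) If $O'$ avoids the grazing set, then $F$ is smooth there up to the walls, and $\|F\|_{C^k(O')}\le C_k\|F\|_{L^\infty(O)}$.*

*The constants depend on $O$, $O'$, $\sigma$ and an upper bound for $\beta$.*

Our first main theorem is the following.

**Theorem 3.2.** *Assume (1.1). There is $\varepsilon_0>0$, depending only on $f_0,\sigma,\beta,T$, with the following property. Let $A\ge1$ and $0<\eta\le1$, and suppose that one of these holds:*

- **(S)** *$u\in\mathcal S_M$ and $r=M^{-2/5}$;*
- **(B)** *$u\in\mathcal B_{n,A}$ and $r=n^{-1-\eta}$;*
- **(R)** *$u\in\mathcal R_n$ and $r=n^{-2}$.*

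*Then $\|u-f\|_{L^2(Q)}\ge cr^{5/2}$. If moreover $\|u-f\|_{L^2(Q)}\le\varepsilon_0$, then*
$$Loss_1(u,h)\ge cr^3\quad\text{for every }h\in C^1(Q),\qquad Loss_2(u)\ge cr^2 .$$
*Here $c>0$ depends only on $f_0,\sigma,\beta,T$, and in case (B) also on $A$ and $\eta$.*

The losses impose nothing at $|v|=10$, and [6] assumes that the error is small there. We use the fixed threshold $\varepsilon_0$ instead. Every sequence converging to $f$ in $L^2(Q)$ eventually satisfies it.

### 3.1. On the solution near the grazing set

**Lemma 3.3.** *If $F$ is a weak solution in $Q$ with zero inflow, then*
$$|\partial_x^j\partial_v^kF|\le C_{jk}\|F\|_{L^2(Q)}\,\rho^{1/2-3j-k}\quad\text{for }\tfrac T2\le t\le\tfrac{3T}4,\ 0\le y\le1,\ |v|\le1. \tag{3.1}$$
*If $f_0\in C_c^\infty((-1,1)\times\mathbb R)$, then*
$$|\partial_t^i\partial_x^j\partial_v^kf|\le C_{ijk}\,\rho^{1/2-3j-k}\quad\text{on }Q. \tag{3.2}$$

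*Proof.* For small $\lambda$, the function $\lambda^{-1/2}F(t+\lambda^2s,-1+\lambda^3Y,\lambda V)$ solves the equation with friction $\beta\lambda^2$. By Theorem 3.1(1), it is bounded by $C\|F\|$ for $|s|\le1$ and $Y^{1/3}+|V|\le2$. Theorem 3.1(2) on $\{s=0,\ Y^{1/3}+|V|=1\}$ gives (3.1) at $\rho=\lambda$. For $\rho$ bounded below, no scaling is needed.

If $f_0\in C_c^\infty$, then $\partial_t^if$ is the solution with datum $(\partial_t-\mathcal L)^if_0\in C_c^\infty$. Near the walls, its extension by zero to $t<0$ is a weak solution, so the same argument works down to $t=0$. Away from the walls, first subtract the smooth solution on the whole line with the same datum, and then extend by zero. ∎

The next lemma is of Hopf type; see [9, Theorem 1.5] for the general theory. We include a direct proof of the case we need.

**Lemma 3.4.** *There are $c,y_0>0$ such that $f(t,-1+y,0)\ge cy^{1/6}$ for $T/2\le t\le T$ and $0\le y\le y_0$.*

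*Proof.* Put $\mathcal L_0=\partial_t+v\partial_x-\sigma\partial_v^2-\beta v\partial_v$, so that $\mathcal L_0f=\beta f\ge0$.

First, $f>0$ at all interior and outgoing points with $t>0$. To see this, start the process $dX=-V\,ds$, $dV=\beta V\,ds+\sqrt{2\sigma}\,dB$ at such a point. By Itô's formula, $f(t-s,X_s,V_s)$ is a nonnegative supermartingale until $X$ hits a wall at a positive time. For $t-s$ small, $f(t-s)$ is positive on some open set. By the support theorem, the process lies in that set at time $s$, without having hit a wall, with positive probability.

Next we use the stationary solution from [4, 8]. With $U$ denoting Tricomi's function, it is
$$\phi_0(y,v)=\begin{cases}y^{1/6}U(-\frac16,\frac23,-\frac{v^3}{9y}),&v<0,\\[2pt] \frac16y^{1/6}e^{-v^3/9y}U(\frac56,\frac23,\frac{v^3}{9y}),&v\ge0.\end{cases}$$
The function $\phi(y,v)=\phi_0(\sigma y,v)$ solves $v\phi_y=\sigma\phi_{vv}$ and vanishes exactly on $\{y=0,\ v\ge0\}$. The differentiation formulas for $U$ give
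$$\partial_v\phi_0=-\tfrac1{18}v^2y^{-5/6}e^{-v_+^3/9y}\,U\big(\tfrac56,\tfrac53,\tfrac{|v|^3}{9y}\big).$$
This has nonzero limits at $v=0$ and on $\{y=0,\ v<0\}$. By homogeneity, $\phi_v^2\ge c/\rho$ for $v\le y^{1/3}$. Since $U(\frac56,\frac53,\cdot)\ge U(\frac56,\frac23,\cdot)$, we also have $|\phi_v|\ge c\phi/v$ for $v\ge y^{1/3}$.

Let $\Phi=\phi+\phi^2-y$. For small $\rho$,
$$\mathcal L_0\Phi=-2\sigma\phi_v^2-\beta v(1+2\phi)\phi_v-v\le-\sigma\phi_v^2-v+Cv^2\le-c\phi^{2/3}.$$
For $v\ge y^{1/3}$, the last step uses $\phi^2v^{-2}+v\ge\phi^{2/3}$. Hence $\mathcal L_0\Phi\le-3\alpha\Phi^{2/3}$ where $\Phi>0$, for some $\alpha>0$.

Put $m(t)=\alpha^3(T/2-t)_+^3$, so that $-m'=3\alpha m^{2/3}$. Choose a box $[0,\rho_0^3]\times[-\rho_0,\rho_0]$ so small that these inequalities and $\Phi\le m(T/4)$ hold on it. On its three sides off the wall, the closure of $\{\Phi>0\}$ avoids the incoming boundary, because $\phi(y,\rho_0)=o(y)$. So $\kappa\Phi\le f$ on those sides for $T/4\le t\le T$, with some $\kappa>0$.

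Suppose that $\kappa(\Phi-m)-f$ has a positive maximum over this space-time box. At the maximum $\Phi>m$, so $\mathcal L_0(\kappa(\Phi-m)-f)<0$. The point has $t>T/4$, is off the three sides, and is interior or outgoing. At such a maximum $\partial_t\ge0$, $v\partial_y\ge0$, $\partial_v=0$ and $\partial_v^2\le0$, which is a contradiction. Thus $f\ge\kappa\Phi$ on the box for $t\ge T/2$. ∎

### 3.2. On what the losses control

**Lemma 3.5.** *For $u\in C^2(Q)$ and $h\in C^1(Q)$, there is a weak solution $F$ in $Q$ with zero inflow such that $E=u-F$ satisfies $\|E\|^2+\|\partial_vE\|^2\le C\,Loss_1(u,h)$.*

*Proof.* We have $\mathcal Lu=G_0+\partial_vG_1$, where $G_0$ is the first residual in $Loss_1$ and $G_1=\sigma(h-\partial_vu)$. Let $E$ solve $\mathcal LE=G_0+\partial_vG_1$, with $E=u$ on $\gamma_-$ and $E=0$ at $t=0$ and at $|v|=10$. The $L^2$ theory [20, Section 2] provides $E$ together with the energy estimate
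$$\|E\|^2+\|\partial_vE\|^2\le C\Big(\|G_0\|^2+\|G_1\|^2+\int_{\gamma_-}|v|u^2\Big).$$
Take $F=u-E$. ∎

**Lemma 3.6.** *Let $g$ be bounded, continuous and compactly supported on $\mathbb H$, and $C^2$ for $y>0$. Suppose that $S=vg_y-\sigma g_{vv}\in L^2$, and put $b=g(0,\cdot)$. Then, with $C=C(\sigma)$,*
$$\Big|\iint_{\mathbb H}g\,\partial_y\Theta\Big|\le C(\|S\|+\|b\|)\,\|\Theta\|_{H^1}\qquad\text{for }\Theta\in C_c^\infty(\mathbb R^2), \tag{3.3}$$
$$\|b\|\le C\big(\|b\|_{L^2(0,\infty)}+\|S\|+\|g\|\big). \tag{3.4}$$

*Proof.* Extend $g$ and $S$ by zero, and let a tilde denote the Fourier transform in $y$. Then
$$A_\xi\tilde g=\tilde S+vb,\qquad A_\xi=i\xi v-\sigma\partial_v^2 .$$
For real $\xi\ne0$, the complex Airy operator $A_\xi$ is an isomorphism from $\{\varphi\in H^2(\mathbb R):v\varphi\in L^2\}$ onto $L^2$ [5, Chapter 14]. Scaling gives $\|A_\xi^{-1}\|\le C|\xi|^{-2/3}$ and $\|vA_\xi^{-1}\|\le C|\xi|^{-1}$. Taking adjoints gives the latter bound for $A_\xi^{-1}v$. Hence
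$$|\xi|\,\|\tilde g(\xi)\|\le C\big(|\xi|^{1/3}\|\tilde S(\xi)\|+\|b\|\big). \tag{3.5}$$
Since $\int\|\tilde\Theta(\xi)\|\,d\xi\le C\|\Theta\|_{H^1}$, Plancherel's theorem gives (3.3). The fractional Hardy inequality, with (3.5) used for $|\xi|\ge1$, gives
$$\|y^{-1/3}g\|\le C\big\||\xi|^{1/3}\tilde g\big\|\le C(\|g\|+\|S\|+\|b\|). \tag{3.6}$$

Now set
$$\omega(s)=\int_s^\infty e^{(s^3-\tau^3)/9}d\tau,\qquad G=y^{-2/3}\omega\big(v/(\sigma y)^{1/3}\big),\qquad W=G^{1/2}.$$
From $\omega'=s^2\omega/3-1$ we get $vG_y+\sigma G_{vv}=0$, and therefore $vW_y+\sigma W_{vv}\le0$. Also $s^2\omega(s)\to3$ as $s\to\pm\infty$. Thus $W\le Cy^{-1/3}$ and $|v|W\le C$, and $|v|W\to\sqrt3\,\sigma^{1/3}$ as $y\to0$ for $v\neq0$.

Integration by parts gives
$$2\iint_{y>\delta}WgS=-\int_{y=\delta}vWg^2\,dv+\iint_{y>\delta}\big(2\sigma Wg_v^2-(vW_y+\sigma W_{vv})g^2\big).$$
The last integral is nonnegative. Letting $\delta\to0$, we obtain
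$$\|b\|_{L^2(-\infty,0)}^2\le\|b\|^2_{L^2(0,\infty)}+C\|S\|\,\|y^{-1/3}g\|.$$
Insert (3.6) and absorb $\|b\|$ to get (3.4). ∎

### 3.3. On filters that annihilate ridge functions

Let $\nu(s)=3(1-s)^2\mathbf 1_{[0,1]}(s)$ and $N(\tau)=\int\nu(s)e^{-i\tau s}ds$. Given unit vectors $d_1,\dots,d_n\in\mathbb H$ and $\ell>0$, define a signed measure $\mu$ on $\mathbb R^2$ by
$$\hat\mu(\zeta)=\prod_{j=1}^n\big(1-N(\ell\,d_j\cdot\zeta)\big).$$
The $j$-th convolution factor has total mass zero and lives on the segment $[0,\ell]d_j$. So $\mu$ annihilates every function that is constant along some $d_j$, and it is supported in $\mathbb H\cap\{|z|\le n\ell\}$.

**Lemma 3.7.** *We have $|1-N|\le1$. For $w\in C_c^\infty(\mathbb R^2)$,*
$$\|\mu*w\|_{H^2}\le\|w\|_{H^2},\qquad\|\mu*w-w\|^2\le C_w\,n/\ell .$$

*Proof.* Expanding the square gives $1-|1-N(\tau)|^2=2\int_0^1k(s)\cos\tau s\,ds$, where
$$k(s)=\nu(s)-\int\nu(s')\nu(s'+s)\,ds'=\tfrac65-\tfrac32s+\tfrac3{10}s^5 .$$
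Here $k(1)=k'(1)=0$ and $k''=6s^3$. Two integrations by parts yield
$$1-|1-N(\tau)|^2=12\tau^{-2}\int_0^1s^3(1-\cos\tau s)\,ds\ge0 .$$
This proves the first two claims.

Let $dP=\pi^{-2}(1+\zeta_1^2)^{-1}(1+\zeta_2^2)^{-1}d\zeta$. Suppose first that all $d_j$ lie in one closed quadrant. On that quadrant $e^{-|y|-|v|}$ is multiplicative, so
$$\int\hat\mu\,dP=\int e^{-|y|-|v|}d\mu=\prod_j\Big(1-\int\nu(s)e^{-s\ell|d_j|_1}ds\Big)\ge1-\frac{3n}\ell .$$
Since $|\hat\mu|\le1$, we have $|1-\hat\mu|^2\le2-2\operatorname{Re}\hat\mu$. Hence $\int|1-\hat\mu|^2dP\le6n/\ell$.

In general, write $\mu=\mu_+*\mu_-$ according to the two quadrants of $\mathbb H$. Then $|1-\hat\mu|\le|1-\hat\mu_+|+|1-\hat\mu_-|$, so $\int|1-\hat\mu|^2dP\le12n/\ell$. Finally, $|\hat w|^2d\zeta\le C_w\,dP$. ∎

Fix $\theta\in C_c^\infty(T/2,3T/4)$ with $\theta\ge0$ and $\int\theta=1$. We magnify the grazing point by setting
$$Z_\lambda g(y,v)=\lambda^{-1/2}\int\theta(t)\,g(t,-1+\lambda^3y,\lambda v)\,dt .$$
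Write $\mathbb H_\lambda=\mathbb H\cap\{|z|\le1/(2\lambda)\}$ and $D=\partial_y\partial_v$.

**Lemma 3.8.** *Fix $K=[a,1]\times[0,\Lambda]$ with $0<a<1$, and fix $\delta>0$. There are $c_1,C>0$ with the following property. Let $u$ and $r$ be as in Theorem 3.2, with $n$ or $M$ large, and let $\lambda=c_1r$. Then there is a smooth $\Psi$, supported in $\mathbb H_\lambda\cap\{y\ge a\}$, with*
$$\|\Psi-\mathbf 1_K\|\le\delta,\qquad\|\Psi\|_{H^2}\le C,\qquad\Big|\iint Z_\lambda u\;D\Psi\Big|\le\delta .$$

*Proof.* Choose $w\in C_c^\infty(\{y>a\})$ with $\|w-\mathbf 1_K\|\le\delta/2$.

*Case (S).* We have $|\partial_yZ_\lambda u|\le\lambda^{5/2}M=c_1^{5/2}$. Take $\Psi=w$ and $c_1$ small.

*Case (R).* The function $Z_\lambda u$ is a sum of $n$ functions on $\mathbb R^2$, the $j$-th being constant along a unit vector $d_j\in\mathbb H$. Take $\Psi=\mu*w$ with $\ell=C_1n$ and $C_1$ large. The integral vanishes, and Lemma 3.7 gives the two norm bounds. The support lies in $\{y\ge a,\ |z|\le Cn^2\}$, so a small $c_1$ suffices.

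*Case (B).* Take $c_1=1$, put $\tau=n^{\eta/2}$, and fix an integer $p>2(A+6)/\eta$. Each of the $n$ summands of $Z_\lambda u$ is now bounded on $\mathbb R^2$ by $n^{A+1}$.

We may assume that the moments of $w$ of order less than $p$ vanish. Indeed, such test functions are dense in $L^2(\{y>a\})$, because no nonzero polynomial belongs to that space.

Let $\ell=C_1n$. Select a maximal set $\mathcal D\subset\{d_j\}$ whose lines make angles of at least $1/(\ell\tau)$ with one another. Form $\mu$ from the vectors of $\mathcal D$, each repeated $p$ times, and let $\Psi_0=\mu*w$. For large $C_1$, Lemma 3.7 gives $\|\Psi_0-w\|\le\delta/4$. The support of $\Psi_0$ has diameter at most $Cn^2$.

We first check approximate annihilation. By maximality of $\mathcal D$ and the bound $|1-N(s)|\le|s|$,
$$|\hat\mu(sd_j^\perp)|\le(|s|/\tau)^p\quad\text{for every }j.$$
By the Fourier slice theorem, the integral of $D\Psi_0$ along lines parallel to $d_j$ has $L^2(\mathbb R)$ norm at most $C\tau^{-p}$. Its $L^1$ norm is therefore at most $Cn\tau^{-p}$. Summing over $j$,
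$$\Big|\iint Z_\lambda u\;D\Psi_0\Big|\le Cn^{A+3}\tau^{-p}. \tag{3.7}$$

We next show that $\Psi_0$ is negligible on most of its support. For $k\ge1$, two integrations by parts give $|N^{(k)}(s)|\le C_k(1+|s|)^{-2}$. The separation of $\mathcal D$ gives
$$\sum_{d\in\mathcal D}(1+\ell|d\cdot\zeta|)^{-2}\le C(1+\tau/|\zeta|).$$
Undifferentiated factors of $\hat\mu$ have modulus at most one. So Leibniz's rule yields
$$|\partial^\alpha\hat\mu|\le C\ell^{|\alpha|}(1+\tau/|\zeta|)^{|\alpha|}\qquad(|\alpha|\le p).$$
The Schwartz function $\hat w$ vanishes to order $p$ at the origin. Hence $|\partial^\alpha\hat\Psi_0|\le C(\ell\tau)^p(1+|\zeta|)^{-5}$ for $|\alpha|\le p$. Fourier inversion then bounds $\Psi_0$ and its first two derivatives by $C(\ell\tau/|z|)^p$. This is at most $C\tau^{-p}$ for $|z|\ge1/(4\lambda)=n\tau^2/4$.

Obtain $\Psi$ by cutting $\Psi_0$ off between the radii $1/(4\lambda)$ and $1/(2\lambda)$. The change is at most $C\tau^{-p}$ in $C^2$, on a set of area at most $Cn^4$. It is thus at most $Cn^2\tau^{-p}$ in $H^2$, and it alters the integral in (3.7) by at most $Cn^{A+6}\tau^{-p}$. All these quantities tend to zero by the choice of $p$. ∎

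### 3.4. Proof of Theorem 3.2

The classes increase with $n$ and $M$, so we may assume that these are large.

Let $F$ be any weak solution in $Q$ with zero inflow and $\|F-f\|\le2\varepsilon_0$. Apply Lemma 3.4 to $f$ and (3.1) to $F-f$. If $\varepsilon_0$ is small, we get $Z_\lambda F(1,0)\ge4c_0>0$ for all small $\lambda$. By (3.1), we also have
$$|Z_\lambda F(a,0)|\le Ca^{1/6},\qquad|Z_\lambda F(1,\Lambda)-Z_\lambda F(a,\Lambda)|\le C\Lambda^{-5/2},$$
and $|DZ_\lambda F|\le C(y^{1/3}+|v|)^{-7/2}$ on $\mathbb H_\lambda$.

The integral of $DZ_\lambda F$ over $K$ is the alternating sum of the four corner values of $Z_\lambda F$. Fixing $a$ small and $\Lambda$ large, we obtain, uniformly in $F$ and small $\lambda$,
$$\Big|\iint_KDZ_\lambda F\Big|\ge3c_0,\qquad\|DZ_\lambda F\|_{L^2(\mathbb H_\lambda\cap\{y\ge a\})}\le C_0 .$$
Take $\Psi$ and $\lambda=c_1r$ from Lemma 3.8, with $\delta=c_0/(1+C_0)$. For $E=u-F$ it follows that
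$$\Big|\iint Z_\lambda E\;D\Psi\Big|\ge2c_0 . \tag{3.8}$$

*The error.* Take $F=f$. Then (3.8) gives
$$c\le\|Z_\lambda E\|_{L^2(\mathbb H_\lambda)}\le C\lambda^{-5/2}\|u-f\|.$$

*The reduced-order loss.* Now assume $\|u-f\|\le\varepsilon_0$. We may assume that the loss is below a small fixed constant, since otherwise there is nothing to prove. Then the function $F$ of Lemma 3.5 satisfies $\|F-f\|\le2\varepsilon_0$. Integrating by parts in $v$ in (3.8),
$$c\le\|\partial_vZ_\lambda E\|_{L^2(\mathbb H_\lambda)}\le C\lambda^{-3/2}\|\partial_vE\|\le C\lambda^{-3/2}Loss_1(u,h)^{1/2}.$$

*The second-order loss.* Again we may assume that the loss is small. Use Lemma 3.5 with $h=\partial_vu$, and put $g=\chi\,Z_1E$. Since $\mathcal LE=\mathcal Lu$,
$$(v\partial_y-\sigma\partial_v^2)Z_1E=\int\big(\theta\,\mathcal Lu+\beta\theta\,\partial_v(vE)+\theta'E\big)\,dt .$$
Also $E=u$ on $\gamma_-$. So Lemma 3.6 applies to $g$, and
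$$\|S\|+\|g\|+\|b\|_{L^2(0,\infty)}\le C\,Loss_2(u)^{1/2}.$$
By (3.4), the same bound holds for $\|b\|$.

Apply (3.3) with $\Theta=\partial_v\Psi$ to the function $\lambda^{-1/2}g(\lambda^3y,\lambda v)$, which equals $Z_\lambda E$ on $\mathbb H_\lambda$. With (3.8), this gives
$$c\le\lambda^{-1/2}\|S\|+\lambda^{-1}\|b\|\le C\lambda^{-1}Loss_2(u)^{1/2}.\qquad∎$$

## 4. Neural network constructions

Our second main theorem shows that none of the exponents can be improved.

**Theorem 4.1.** *Assume in addition that $f_0\in C_c^\infty((-1,1)\times\mathbb R)$, and let $0<\eta<1$. For all large $M$ or $n$, there are networks $(u_1,h)$ and $u_2$ with one hidden layer such that*
$$\|u_1-f\|_{L^2(Q)}+\|u_2-f\|_{L^2(Q)}\le Cr^{5/2},\qquad Loss_1(u_1,h)\le Cr^3,\qquad Loss_2(u_2)\le Cr^2,$$
*in each of the following settings:*

- **(S)** *$r=M^{-2/5}$, the activation is tanh, and $u_1,u_2\in\mathcal S_M$;*
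- **(B)** *$r=n^{-1+\eta}$, and there are at most $n$ tanh neurons, with outer weights at most $n$;*
- **(R)** *$r=n^{-2+\eta}$, and there are at most $n$ neurons, with one fixed bounded, strictly increasing $C^\infty$ activation.*

### 4.1. Smoothing the singularity

**Lemma 4.2.** *For small $r$, there are smooth functions $(f_1,h_1)$ and $f_2$ on $Q$ that satisfy the three bounds of Theorem 4.1. Moreover $|\partial_xf_1|+|\partial_xf_2|\le Cr^{-5/2}$, and each $g\in\{f_1,h_1,f_2\}$ obeys*
$$|\partial_t^i\partial_x^j\partial_v^kg|\le C_{ijk}\,r^{-1/2}(\rho+r)^{-3j-k}. \tag{4.1}$$

*Proof.* Let $f_2(t,x,v)=f(t,(1-r^3)x,v)$. Its derivative bounds follow from (3.2). Integrating the bound for $\partial_xf$ gives
$$|f_2-f|\le Cr^3(\rho+r)^{-5/2}.$$
The square of the right side has integral $O(r^5)$ over each time slice and $O(r^2)$ over $\gamma_-$. The residual is $\mathcal Lf_2=-r^3v\,(\partial_xf)(t,(1-r^3)x,v)$. It is bounded by $Cr^3\rho^{-3/2}$, so $\|\mathcal Lf_2\|^2\le Cr^6$. This proves the claims for $f_2$.

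We describe $f_1$ for $x\le0$. The other half is treated by the symmetry $(x,v)\mapsto(-x,-v)$ of $\mathcal L$.

The function $q=\mathcal L(\chi_rf)$ is supported in the box $\{y\le r^3,\ |v|\le r\}$ and vanishes for $\rho<r/2$. By (3.2), $|\partial_t^i\partial_y^j\partial_v^kq|\le Cr^{-3/2-3j-k}$. Choose $\psi\in C_c^\infty(-1,0)$ with $\int\psi=0$ and $\int v\psi=1$, and set
$$J(t,y)=-\int_y^\infty\!\!\int q\,dv\,dy',\qquad \Pi=r^{-2}\psi(v/r)\,J,\qquad f_1=(1-\chi_r)f+\Pi .$$
The correction $\Pi$ is supported in the same box, with $|\partial_t^i\partial_y^j\partial_v^k\Pi|\le Cr^{1/2-3j-k}$. Thus $\|f_1-f\|\le Cr^{5/2}$. Since $\Pi$ lives on outgoing velocities, $f_1=0$ on $\gamma_-$. Since $f_0$ vanishes near the wall, $f_1(0)=f_0$ for small $r$.

The two moment conditions on $\psi$ give
$$\int\mathcal Lf_1\,dv=-\int q\,dv+\partial_yJ=0 .$$
This is the local conservation of mass. It implies that $\sigma^{-1}\int_{-10}^v\mathcal Lf_1\,dv'$ is also supported in the box, where its size is $O(r^{-1/2})$. Let $h_1$ be this function plus $\partial_vf_1$.

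The first residual in $Loss_1(f_1,h_1)$ now vanishes. The second contributes at most $Cr^{-1}r^4=Cr^3$. The derivative bounds follow from those for $f$, $q$ and $\Pi$. ∎

### 4.2. Approximating one scale

Part (a) below discretizes a ridge integral by quadrature, a classical approach; compare [16]. Part (b) uses coalescing directions as in [15] and difference quotients in the weights as in [14]. Its gain comes from choosing ridges that end on the wall, where Chebyshev expansions resolve finer scales.

**Lemma 4.3.** *Let $B(t,Y,V)$ range over a bounded subset of $C_c^\infty(\mathbb R^3)$, let $\eta>0$, and let $L$ be large. On any compact subset of $\Sigma=[0,T]\times[0,\infty)\times[-L,L]$, one can approximate $B$ and its first two derivatives within $L^{-10}$ by either of the following:*

*(a) a tanh network with one hidden layer of at most $L^{1+\eta}$ neurons and uniformly bounded outer weights;*

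*(b) a sum of at most $L^{1/2+\eta}$ smooth ridge functions.*

*Proof.* Let $\kappa=L^{-\eta/5}$, and fix an integer $p$ that is large in terms of $\eta$.

(a) The Radon inversion formula in three dimensions gives
$$B(t,Y,V)=\int_{S^2}G(\omega,s)\,d\omega,\qquad s=\omega\cdot(t,Y,V).$$
Here $G$ has uniformly bounded derivatives and vanishes for $|s|\ge C$. In spherical coordinates,
$$s=t\cos\varphi+(Y\sin\vartheta+V\cos\vartheta)\sin\varphi .$$
On $\Sigma$, the condition $|s|\le C$ implies
$$|Y\sin\vartheta+V\cos\vartheta|\le C/\sin\varphi,\qquad Y\sin\varphi\le CL/|\sin\vartheta|.$$
So the $p$-th derivatives of the integrand in $\varphi$ and in $\vartheta$ are bounded by $C(\sin\varphi)^{-p}$ and $C(L/|\sin\vartheta|)^p$, respectively. The same holds after up to two differentiations in $(t,Y,V)$.

Discard the angles where $\sin\varphi$ or $|\sin\vartheta|$ is below $L^{-11}$. Divide the remaining ranges into intervals of lengths comparable to $\kappa\sin\varphi$ and $\kappa|\sin\vartheta|/L$. Use the $p$-point Gauss rule on each interval. The product rule has positive weights and $O(L\kappa^{-2}\log^2L)$ nodes. The total error in $C^2(\Sigma)$ is $O(\kappa^p+L^{-11})$.

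It remains to approximate each profile $\gamma=G(\omega,\cdot)$. Choose $\alpha_1,\dots,\alpha_p$ with $\sum_j\alpha_jj^{-k}=\delta_{k0}$ for $0\le k<p$, and put $H(s)=\frac12\sum_j\alpha_j\tanh(js)$. Then $H'$ has integral one and vanishing moments of orders $1,\dots,p-1$. Therefore
$$\int\gamma'(s')\,H\big((s-s')/\kappa\big)\,ds'=\gamma(s)+O(\kappa^p)\quad\text{in }C^2(\mathbb R).$$
The integrand is smooth and compactly supported in $s'$. By Poisson summation, its Riemann sum with step $\kappa^2$ has error $O(\kappa^{p-2})$ in $C^2(\mathbb R)$. That sum is a network of $O(\kappa^{-2})$ neurons with bounded outer weights. The total count is $O(L\kappa^{-4}\log^2L)$, which is at most $L^{1+\eta}$.

(b) Put $s=V-Y$ and regard $B$ as a function of $(t,Y,s)$. It vanishes unless $|s|,|Y|\le C$. On $\Sigma\cap\{|s|\le C\}$ we have $0\le Y\le2L$.

Substitute $t=\frac T2(1-\cos\varphi)$ and $Y=L(1-\cos\vartheta)$. On the support of $B$ we have $|dY/d\vartheta|\le\sqrt{2LY}\le C\sqrt L$, and the higher derivatives of $Y$ are at most $L$. So $p$ derivatives in $\vartheta$ cost a factor $CL^{p/2}$. The cosine expansion in $(\varphi,\vartheta)$ is therefore a Chebyshev series
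$$B=\sum_{m,k\ge0}b_{mk}(s)\,\mathsf T_m(1-2t/T)\,\mathsf T_k(1-Y/L),\qquad\|b_{mk}\|_{C^2}\le C(1+m)^{-p}\big(1+k/\sqrt L\big)^{-p}.$$

Keep the terms with $m\le1/\kappa$ and $k\le\sqrt L/\kappa$. Since $\|\mathsf T_k\|_{C^2[-1,1]}\le C(1+k)^4$, the error in $C^2$ is $O(L^{5/2}\kappa^{p-5})$ on $\Sigma\cap\{|s|\le C\}$. On the rest of $\Sigma$, both $B$ and the truncated sum vanish.

The truncated sum is a combination of terms $t^mY^kb(s)$ with the same ranges of $m$ and $k$. If $\Gamma^{(m+k)}=b$, then
$$t^mY^kb(s)=\partial_\alpha^m\partial_{\alpha'}^k\,\Gamma(s+\alpha t+\alpha'Y)\big|_{\alpha=\alpha'=0}.$$
Replace these derivatives by forward differences with a common step $\delta$. As $\delta\to0$, they converge in $C^2$ on compact sets. All terms use the same linear forms $s+\delta(it+jY)$, with $0\le i\le1/\kappa$ and $0\le j\le\sqrt L/\kappa$. There are at most $L^{1/2+\eta}$ such forms. ∎

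### 4.3. Proof of Theorem 4.1

We may replace $r$ by a comparable power of $1/2$. Let $g$ satisfy (4.1). Split it into $\chi_rg$, the pieces $(\chi_\lambda-\chi_{\lambda/2})g$ with $\lambda=2r,4r,\dots,1$, the corresponding pieces at the other wall, and a remainder. Assign $\lambda=r$ to the first piece and $\lambda=1$ to the remainder.

By (4.1) and smooth extension across the faces of $Q$, each piece has the form
$$r^{-1/2}B(t,y/\lambda^3,v/\lambda),$$
or its mirror image, with $B$ in a fixed bounded subset of $C_c^\infty(\mathbb R^3)$.

Apply Lemma 4.3 with $L=10/r$ to each of the $O(\log(1/r))$ pieces. Returning to the original variables multiplies the $C^2$ error by at most $Cr^{-13/2}$. So for any $\eta'>0$ and small $r$, we approximate $g$ within $r^3$ in $C^2(Q)$ in either of two ways:

- by $r^{-1-\eta'}$ tanh neurons with outer weights at most $Cr^{-1/2}$;
- by $r^{-1/2-\eta'}$ ridge functions.

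Do this for the three functions of Lemma 4.2, pooling the neurons of $f_1$ and $h_1$. The errors and the square roots of the losses change by $O(r^3)$. Taking $\eta'$ small in terms of $\eta$ proves (B). The approximants of $f_1$ and $f_2$ have $|\partial_xu|\le Cr^{-5/2}$, so taking $r$ to be a large multiple of $M^{-2/5}$ proves (S).

For (R), we use the device of Maiorov and Pinkus [12] to pass to a single activation. Take $\varphi_k\in C_c^\infty(-1,1)$ whose restrictions are dense in $C^2[-\frac12,\frac12]$, and set
$$\bar\sigma(s)=\tanh s+\sum_{k\ge1}\kappa_k\,\varphi_k(s-3k).$$
For sufficiently small $\kappa_k>0$, this function is smooth, bounded and strictly increasing. For $|s|\le\frac12$,
$$\bar\sigma(3k+s)+\bar\sigma(-3k-s)=\kappa_k\varphi_k(s).$$
Thus two neurons approximate any smooth ridge function arbitrarily well in $C^2(Q)$. This proves (R). ∎

## 5. Conclusion

For absorbing walls and smooth compactly supported data, the grazing singularity fixes the optimal exponents of the error and of both losses in [6]. A network that resolves the scale $r$ can reach error $r^{5/2}$, second-order loss $r^2$ and reduced-order loss $r^3$. Near the solution it can do no better. In particular, an error bound of the form $C\sqrt{Loss}$ cannot certify the optimal error rate with either loss, although the reduction of order narrows the gap.

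Our results concern the exact integral losses and say nothing about grid sums or training. We have not proved matching upper bounds for discontinuous data. For tanh with completely unrestricted weights, our theorems place the error exponent between $5/2$ and $5$, and its value remains open.
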